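\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}

\title{\bf Identifiability of the unit-Fr\'echet distribution\\ and of its finite mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The unit-Fr\'echet distribution has a scale $\sigma$, a shape $\alpha$ and a dependence parameter $\rho\in[0,1]$. Vila and Quintino showed that it is identifiable when $\alpha$ is an integer and $\rho<1$. We remove both restrictions and prove that a unit-Fr\'echet law, or any mixture of such laws with distinct scales, has no second representation as a finite mixture. Mixtures with two components are identifiable apart from one explicit family. Finite mixtures of unrestricted order fail to be identifiable on every nonempty open set of parameters. Finally, the largest order $K(r)$ that is identifiable under the constraint $\rho\leqslant r$ satisfies $\log\log K(r)\sim\pi e^{-\gamma}/\sqrt r$ as $r\downarrow0$, where $\gamma$ is Euler's constant.
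\end{abstract}

\section{Introduction}

The share $X_1/(X_1+X_2)$ of one positive variable in the sum of two gives a natural model for proportions. \citet{VQ} computed its law when $(X_1,X_2)$ follows a bivariate extreme value distribution with Fr\'echet margins, and called it the unit-Fr\'echet (UF) distribution. Its parameter $\theta=(\sigma,\alpha,\rho)$ ranges over $\Theta=(0,\infty)^2\times[0,1]$. Their Theorem 4.1 states that $\theta$ is identifiable on
\[
\Theta_*=\{\theta\in\Theta:\alpha\in\N,\ \rho<1\}.
\]
\citet{VQZ} later studied the subfamily $\sigma=1$ under the name unit-Gumbel and built several new models from it.

A stronger requirement is that the parameters remain identifiable when several populations are mixed \citep{Teicher}. \citet{YS} showed that this holds for all finite mixtures exactly when the family is linearly independent. Logistic laws have this property \citep{SZH}, which settles the UF model with $\rho=0$ after a logit transformation. \citet{Shi} extended the logistic result to several dimensions and a free power parameter, by continuing the distribution functions to their complex singularities. We use the same device. Beta laws are not linearly independent \citep{AA}. For Dirichlet laws with $J$ coordinates, \citet{NG} proved that mixtures with fewer than $J$ components are identifiable, and that a single law is also a mixture of $J$ others. We know of no earlier result on UF mixtures with $\rho>0$.

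This paper has four results.
\begin{enumerate}
\item Every UF law with $\theta\in\Theta$, and every UF mixture with distinct scales, is identifiable among all finite UF mixtures (Theorem \ref{thm-id}). This contains the theorem of Vila and Quintino.
\item The only failure with two components is the identity
\begin{equation}\label{exc}
\tfrac14\,{\rm UF}(\sigma,\alpha,1)+\tfrac34\,{\rm UF}(\sigma,3\alpha,0)
=\tfrac12\,{\rm UF}(\sigma,2\alpha,1)+\tfrac12\,{\rm UF}(\sigma,2\alpha,0),
\end{equation}
valid for all $\sigma,\alpha>0$ (Theorem \ref{thm-two}).
\item No nonempty open subset of $\Theta$ makes all finite mixtures identifiable (Theorem \ref{thm-open}).
\item The largest identifiable order under $\rho\leqslant r$ is finite for every $r>0$, and as $r\downarrow0$ it equals
\[
\exp\exp\left\{\frac{\pi e^{-\gamma}}{\sqrt r}+O\left(\log\frac1r\right)\right\}
\]
(Theorem \ref{thm-order}).
\end{enumerate}

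The last result rests on a lower bound for the length of a vanishing sum of roots of unity that lie in a short arc. Splitting such a sum into cosets, one prime at a time, is a classical method \citep{Mann,CJ,LL}. Here we combine it with the restriction to an arc, which makes the number of terms grow geometrically with the number of steps. \citet{TZ} study the related question of diameters of cyclotomic multiples with nonnegative coefficients. Our coefficients have both signs.

Section \ref{sec-prel} recalls the UF model and prepares the arithmetic tools. Section \ref{sec-mix} introduces the mixtures and describes linear relations between their components. The four theorems are proved in Section \ref{sec-prop}. Section \ref{sec-app} gives two applications, and Section \ref{sec-con} lists what remains open.

\section{Preliminaries}\label{sec-prel}

\subsection{The unit-Fr\'echet distribution}

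For $\theta\in\Theta$, the law ${\rm UF}(\theta)$ has distribution function
\[
F_\theta(w)=G\left(\frac{s^\alpha}{\sigma^\alpha};\rho\right),\qquad s=\frac{w}{1-w},\quad 0<w<1,
\]
where
\[
G(x;\rho)=\frac{x}{x+1}\,\frac{(x+1)^2-\rho}{(x+1)^2-\rho x}.
\]
Define
\[
\tau(\rho)=\frac2\pi\arcsin\frac{\sqrt\rho}{2}.
\]
This is an increasing bijection from $[0,1]$ to $[0,1/3]$, and $2\cos(\pi\tau(\rho))=2-\rho$. Write $\tau=\tau(\rho)$. Then $(x+1)^2-\rho x=(1+xe^{i\pi\tau})(1+xe^{-i\pi\tau})$, and differentiation gives
\begin{equation}\label{dec}
G(x;\rho)=x\frac{\rm d}{{\rm d}x}\log\frac{(x+1)^2-\rho x}{x+1}
=L(xe^{i\pi\tau})+L(xe^{-i\pi\tau})-L(x),
\end{equation}
with $L(x)=x/(1+x)$. Hence, for $|x|<1$,
\begin{equation}\label{series}
G(x;\rho)=\sum_{n\geqslant1}\lambda_n(\rho)x^n,\qquad
\lambda_n(\rho)=(-1)^{n-1}\{2\cos(n\pi\tau)-1\}.
\end{equation}
In particular,
\[
\lambda_1(\rho)=1-\rho,\qquad \lambda_2(1)=2,\qquad \lambda_3(1)=\lambda_9(1)=-3.
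\]

\subsection{Some results from number theory}

The letter $p$ denotes a prime, $\varphi$ is Euler's function, and
\[
V(y)=\prod_{p\leqslant y}\left(1-\frac1p\right),\qquad y\geqslant2.
\]
We use Mertens' theorem in the form
\begin{equation}\label{mertens}
\left|\frac1{V(y)}-e^\gamma\log y\right|\leqslant C_0,\qquad y\geqslant2,
\end{equation}
with an absolute constant $C_0$. We also use Chebyshev's estimates: there are $O(y/\log y)$ primes up to $y$, and $\log{\rm lcm}(1,\ldots,y)=O(y)$. See \citet[Chapter 2]{MV} for these facts.

For a finite set $A\subset\N$, let $D(A)$ be the density of the integers divisible by some element of $A$. A theorem of \citet{Erdos} states that
\begin{equation}\label{erdos}
D\big(\N\cap(y,2y]\big)\longrightarrow0\qquad\text{as }y\to\infty.
\end{equation}

\subsection{Vanishing sums on a short arc}

Let $\T=\mathbb R/\Z$, and let $\T_N$ be its subgroup of order $N$. For a real signed measure $\nu$ on $\T$ with finite support, put $\widehat\nu(n)=\sum_x\nu(\{x\})e^{2\pi inx}$. We call $\nu$ \emph{$N$-null} if $\widehat\nu(n)=0$ for every positive integer $n$ coprime to $N$. Translations and real linear combinations preserve this property.

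\begin{lemma}\label{lem-null}
Let $\nu$ be $N$-null.
\begin{enumerate}
\item[(a)] The restriction of $\nu$ to any coset of $\T_N$ is $N$-null.
\item[(b)] If $\nu\neq0$ is supported in a closed arc of length $\ell<1$, then $\varphi(N)/N\leqslant\ell$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\nu=\sum_j\nu_j$, with the $\nu_j$ supported in distinct cosets $x_j+\T_N$. For $n\geqslant1$ coprime to $N$ and all $k\geqslant0$,
\[
0=\widehat\nu(n+kN)=\sum_j\big(e^{2\pi iNx_j}\big)^k\,\widehat\nu_j(n).
\]
The numbers $e^{2\pi iNx_j}$ are distinct, so Vandermonde's determinant gives $\widehat\nu_j(n)=0$ for all $j$. This proves (a).

For (b), take a nonzero restriction to a coset and let $x_0$ be its first atom along the arc. The polynomial
\begin{equation}\label{poly}
\sum_{0\leqslant k\leqslant\ell N}\nu(\{x_0+k/N\})X^k
\end{equation}
is nonzero. By (a), it vanishes at all $\varphi(N)$ primitive $N$th roots of unity. Hence $\varphi(N)\leqslant\ell N$.
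\end{proof}

For $0<\ell<1$, let $\kappa(\ell)$ be the least number of atoms of a nonzero measure that is supported in a closed arc of length $\ell$ and is $N$-null for some squarefree $N$. Such measures exist: choose $N$ with $\varphi(N)/N\leqslant\ell$ and place the coefficients of the $N$th cyclotomic polynomial at $0,1/N,2/N,\ldots$.

\begin{lemma}\label{lem-kappa}
If $y\geqslant2$ and $0<\ell\leqslant V(y)$, then
\[
\kappa(\ell)\geqslant\left(\frac1{2V(y)}\right)^{\lfloor y(V(y)-\ell)\rfloor}.
\]
\end{lemma}

\begin{proof}
Write $V=V(y)\leqslant1/2$. Since $\kappa\geqslant1$, it is enough to prove and then iterate the inequality
\begin{equation}\label{step}
\kappa(\ell+1/y)\leqslant2V\kappa(\ell)\qquad\text{whenever }\ell+1/y\leqslant V.
\end{equation}

Among the pairs $(\nu,N)$ that attain $\kappa(\ell)$, choose one with $N$ least. By Lemma \ref{lem-null}(a) and the minimality of the number of atoms, $\nu$ is supported in one coset of $\T_N$. After a translation, it is supported in $\T_N$. Lemma \ref{lem-null}(b) gives $\varphi(N)/N\leqslant\ell<V$, so $N$ has a prime factor $p>y$. Put $M=N/p$, which is coprime to $p$. The cosets $j/p+\T_M$, $j\in\Z/p\Z$, partition $\T_N$. Define measures $\nu_j$ on $\T_M$ and $\eta$ on $\T_N$ by
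\[
\nu_j(\{x\})=\nu(\{x+j/p\}),\qquad \eta(\{x\})=\nu(\{x+1/p\})-\nu(\{x\}).
\]
We have $\widehat\eta(n)=(e^{-2\pi in/p}-1)\widehat\nu(n)$. If $n$ is coprime to $M$, then either $p\mid n$ or $n$ is coprime to $N$, and in both cases $\widehat\eta(n)=0$. Thus $\eta$ is $M$-null. Its restriction to $j/p+\T_M$ is a translate of $\nu_{j+1}-\nu_j$. By Lemma \ref{lem-null}(a), all these differences are $M$-null.

No $\nu_j$ is zero. Otherwise, by telescoping, all of them would be $M$-null. A nonzero one has at most $\kappa(\ell)$ atoms and lies in an arc of length $\ell$, so it would contradict the choice of $N$.

Suppose that $\nu_j=\nu_{j+1}=\cdots=\nu_{j+b-1}$ with $b\leqslant p$, and let $x$ be an atom of $\nu_j$. Then $x+j/p,\ldots,x+(j+b-1)/p$ are $b$ distinct atoms of $\nu$ in one coset of $\T_p$. They lie in an arc of length $\ell$, so
\[
b\leqslant\ell p+1<Vp.
\]
The cyclic sequence $(\nu_j)$ is therefore not constant, and $\nu_{j+1}\neq\nu_j$ for more than $1/V$ values of $j$.

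Consequently, $\eta$ has nonzero restrictions to more than $1/V$ disjoint cosets of $\T_M$. It has at most $2\kappa(\ell)$ atoms, so one of these restrictions has at most $2V\kappa(\ell)$ atoms. That restriction is $M$-null and lies in an arc of length $\ell+1/p<\ell+1/y$. This proves \eqref{step}.
\end{proof}

\section{Finite mixtures of unit-Fr\'echet distributions}\label{sec-mix}

A \emph{mixing measure} is a probability measure $P$ on $\Theta$ with finite support. Its mixture is $F_P=\sum_\theta P(\{\theta\})F_\theta$. A \emph{relation} is an identity
\begin{equation}\label{rel}
\sum_{j=1}^kc_jF_{\theta_j}(w)=0,\qquad 0<w<1,
\end{equation}
with $k\geqslant1$ distinct parameters $\theta_j=(\sigma_j,\alpha_j,\rho_j)$ and nonzero real coefficients.

If $P\neq Q$ and $F_P=F_Q$, then $P-Q$ gives a relation. Conversely, letting $w\uparrow1$ in \eqref{rel} shows that $\sum_jc_j=0$. The normalized positive and negative parts of $\sum_jc_j\delta_{\theta_j}$ are then distinct mixing measures with the same mixture.

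In the variable $t=\log s$, the function $F_\theta$ becomes
\[
H_\theta(t)=G\big(e^{\alpha(t-\log\sigma)};\rho\big),
\]
which is meromorphic in $\mathbb C$. The function $u\mapsto L(e^u)$ has simple poles of residue $1$ at the odd multiples of $i\pi$, and no other poles. By \eqref{dec}, all poles of $H_\theta$ lie on the line ${\rm Re}\,t=\log\sigma$. The lowest one in the upper half-plane is
\begin{equation}\label{pole}
\log\sigma+i\pi h,\qquad h=\frac{1-\tau(\rho)}{\alpha}\in\left[\frac2{3\alpha},\frac1\alpha\right],
\qquad\text{with residue }\frac1\alpha.
\end{equation}
This includes the case $\rho=0$, where the three terms of \eqref{dec} reduce to $L(x)$. We write $h_j$ for the value of $h$ at $\theta_j$.

\begin{lemma}\label{lem-scale}
If \eqref{rel} holds, then $\sum_{j:\sigma_j=\sigma}c_jF_{\theta_j}=0$ for every $\sigma$.
\end{lemma}

\begin{proof}
Let $S=\sum_{j:\sigma_j=\sigma}c_jH_{\theta_j}$. It has no poles off the line ${\rm Re}\,t=\log\sigma$. By the identity theorem, $S=-\sum_{j:\sigma_j\neq\sigma}c_jH_{\theta_j}$, which has no poles on that line. So $S$ is entire.

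By \eqref{dec}, $S$ is a finite combination of functions $L(e^{at+b})$ with $a>0$. Let $\Pi$ be the set of all their poles. For every $\delta>0$, the function $S$ is bounded on the set of points at distance at least $\delta$ from $\Pi$. Since $\Pi$ is a finite union of arithmetic progressions on the line, each unit segment contains at most $B$ of its points, for some $B$. Each strip $n<{\rm Im}\,t<n+1$ therefore contains a horizontal line at distance at least $1/(2B+2)$ from $\Pi$.

Thus $S$ is uniformly bounded on these lines and on $|{\rm Re}\,t-\log\sigma|\geqslant1$. The maximum principle on the remaining rectangles shows that $S$ is bounded, hence constant. The constant is $0$, as we see by letting $t\to-\infty$.
\end{proof}

It is therefore enough to study relations with \emph{one scale} $\sigma$. With $z=s/\sigma$, such a relation reads
\begin{equation}\label{rel1}
\sum_{j=1}^kc_jG(z^{\alpha_j};\rho_j)=0,\qquad z>0.
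\end{equation}
Its \emph{shapes} are the distinct values among the $\alpha_j$. Replacing $z$ by a positive power of $z$ multiplies all shapes by the same constant. Expand \eqref{rel1} by \eqref{series}. The exponents form a discrete subset of $[0,\infty)$, so the coefficient of each power $z^\xi$ vanishes:
\begin{equation}\label{coef}
\sum_{j:\,\xi/\alpha_j\in\N}c_j\lambda_{\xi/\alpha_j}(\rho_j)=0,\qquad\xi>0.
\end{equation}
Also, the lowest pole must cancel. By \eqref{pole},
\begin{equation}\label{twice}
\min_jh_j\ \text{ is attained by at least two indices.}
\end{equation}

Call a shape \emph{primitive} if it is not an integer multiple of another shape of the relation. The least shape is always primitive. For each shape $\beta$, define a measure on $\T$ by
\[
\nu_\beta=\sum_{j:\alpha_j=\beta}c_j\mu_{\rho_j},\qquad
\mu_\rho=\delta_{\tau(\rho)/2}+\delta_{-\tau(\rho)/2}-\delta_0.
\]
The measures $\mu_\rho$ are linearly independent, as one sees from the atom belonging to the largest $\rho$. Hence $\nu_\beta\neq0$.

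\begin{lemma}\label{lem-prim}
Suppose that \eqref{rel1} has $m$ shapes and that $\beta$ is primitive. Then $\nu_\beta$ is $N$-null for a squarefree $N$ with at most $m-1$ prime factors. Moreover, $m\geqslant3$. If $m=3$, there is only one term of shape $\beta$, and it has $\rho=1$.
\end{lemma}

\begin{proof}
For each shape $\beta'\neq\beta$, the set $\{n\in\Z:n\beta/\beta'\in\Z\}$ is a proper subgroup of $\Z$. It is therefore contained in $p\Z$ for some prime $p$. Let $N$ be the product of the distinct primes so chosen. If $n\geqslant1$ is coprime to $N$, only terms of shape $\beta$ occur in \eqref{coef} at $\xi=n\beta$. Since $\lambda_n(\rho)=(-1)^{n-1}\widehat\mu_\rho(n)$, we get $\widehat\nu_\beta(n)=0$.

The support of $\nu_\beta$ lies in $[-1/6,1/6]$, so Lemma \ref{lem-null}(b) gives $\varphi(N)/N\leqslant1/3$. This requires at least two prime factors, and with exactly two it forces $N=6$. In that case, for each nonzero restriction of $\nu_\beta$ to a coset of $\T_6$, the polynomial \eqref{poly} has degree at most $2$ and is divisible by $X^2-X+1$. Such a restriction has masses $c,-c,c$ at three points spaced by $1/6$, and these points can only be $-1/6,0,1/6$. Hence $\nu_\beta=c\mu_1$. The last assertion follows from the independence of the $\mu_\rho$.
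\end{proof}

\section{Identifiability properties}\label{sec-prop}

\subsection{Identifiability on the whole parameter space}

Injectivity of $\theta\mapsto F_\theta$ can be read from \eqref{pole}: the real part of the lowest pole gives $\sigma$, its residue gives $\alpha$, and its height then gives $\rho$. The next result also excludes competing mixtures of every order.

\begin{theorem}[Identifiability]\label{thm-id}
Let $P$ be a mixing measure on $\Theta$ whose atoms have pairwise distinct scales. If $Q$ is any mixing measure on $\Theta$ with $F_Q=F_P$, then $Q=P$. In particular, $\theta\mapsto F_\theta$ is injective on $\Theta$, and no UF law is a nontrivial finite mixture of UF laws.
\end{theorem}

\begin{proof}
By Lemma \ref{lem-scale}, the parts of $F_P$ and $F_Q$ with a given scale agree. Letting $w\uparrow1$ shows that they have the same total weight. It thus suffices to consider an identity
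\begin{equation}\label{convex}
G(z^\alpha;\rho)=\sum_jc_jG(z^{\alpha_j};\rho_j),\qquad c_j>0,\quad\sum_jc_j=1,
\end{equation}
with distinct pairs $(\alpha_j,\rho_j)$, and to show that every pair equals $(\alpha,\rho)$.

The residues in \eqref{pole} are positive, so the lowest pole on the right does not cancel. Therefore $h=\min_jh_j$ and
\begin{equation}\label{res}
\frac1\alpha=\sum_{j:\,h_j=h}\frac{c_j}{\alpha_j}.
\end{equation}
If $\alpha_j\geqslant\alpha$ for all $j$, then \eqref{res} forces $\alpha_j=\alpha$ and $h_j=h$ for all $j$. Hence $\rho_j=\rho$, as required.

Otherwise, normalize the shapes so that $\alpha_1=\min_j\alpha_j=1<\alpha$. We compare coefficients in \eqref{convex} to reach a contradiction. The coefficient of $z$ gives $\sum_{\alpha_j=1}c_j(1-\rho_j)=0$. So there is only one term of shape $1$, and $\rho_1=1$. The coefficient of $z^2$ on the right is
\[
2c_1+\sum_{\alpha_j=2}c_j(1-\rho_j)>0,
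\]
which forces $\alpha=2$.

Let $\beta\in(1,2)$ be one of the $\alpha_j$. The coefficient of $z^\beta$ shows in the same way that there is only one term of shape $\beta$, with dependence parameter $1$. Suppose that $\beta\neq3/2$. Then $2\beta$ is not an integer, so $z^{2\beta}$ is absent from the left side. On the right, only the shapes $2\beta$, $\beta$ and $2\beta/3$ can contribute to it. The first contribution is nonnegative and the second is positive. Hence $2\beta/3$ is one of the $\alpha_j$, and it lies in $(1,4/3)$. Repeating the argument with $2\beta/3$ produces the shape $4\beta/9<1$, which is impossible.

Thus the only possible shape in $(1,2)$ is $3/2$. Let $c'\geqslant0$ be its weight. The coefficient of $z^3$ gives
\[
0=-3c_1+2c'+\sum_{\alpha_j=3}c_j(1-\rho_j),
\]
so $c'\leqslant3c_1/2$. Since $h_1=2/3>1/2\geqslant h$, the index $1$ does not occur in \eqref{res}. Therefore
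\[
\frac12\leqslant\frac23c'+\frac12(1-c_1-c')=\frac12+\frac{c'}6-\frac{c_1}2\leqslant\frac12-\frac{c_1}4,
\]
which contradicts $c_1>0$.
\end{proof}

\subsection{Mixtures with two components}

When scales coincide, uniqueness can fail. We now find all the shortest relations.

\begin{theorem}[Two components]\label{thm-two}
For all $\sigma,\alpha>0$,
\begin{equation}\label{exc2}
F_{(\sigma,\alpha,1)}+3F_{(\sigma,3\alpha,0)}-2F_{(\sigma,2\alpha,1)}-2F_{(\sigma,2\alpha,0)}=0.
\end{equation}
Every relation with at most four terms is a multiple of \eqref{exc2} for some $\sigma$ and $\alpha$. Consequently, two distinct mixing measures with at most two atoms each have the same mixture if and only if they are the two sides of \eqref{exc}.
\end{theorem}

\begin{proof}
Put $R(z)=(1+z+z^2)/(1+z)$. Then
\[
R(z)(1+z^3)=1+z^2+z^4=R(z^2)(1+z^2).
\]
Taking logarithmic derivatives and using \eqref{dec}, we get
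\begin{equation}\label{exc3}
G(z;1)+3G(z^3;0)-2G(z^2;1)-2G(z^2;0)=0.
\end{equation}
This is \eqref{exc2} with $z=(s/\sigma)^\alpha$.

For the converse, by Lemma \ref{lem-scale} it suffices to treat a relation \eqref{rel1} with $k\leqslant4$. Normalize its least shape to $1$. By Lemma \ref{lem-prim}, it has three or four shapes.

Every primitive shape $\beta$ carries a single term, with $\rho=1$. For three shapes this is Lemma \ref{lem-prim}. For four shapes, each carries a single term, and \eqref{coef} at $\xi=\beta$ gives $\rho=1$. As $\lambda_2(1)$ and $\lambda_3(1)$ are nonzero, \eqref{coef} also gives the following:
\begin{quote}
$(*)$ If $\beta$ is primitive, each of $2\beta$ and $3\beta$ is an integer multiple of some shape other than $\beta$.
\end{quote}
With $\beta=1$, we see that $2$ is a shape, and that $3$ or $3/2$ is a shape.

We claim that all shapes are integers. If exactly one shape $\beta$ is not an integer, then it is primitive. By $(*)$, both $2\beta$ and $3\beta$ are integers, which is absurd. If two shapes are not integers, the shapes are $1,2,3/2$ and some $\beta$. The shape $3/2$ is primitive, so by $(*)$ the number $9/2$ is an integer multiple of $\beta$. Hence $\beta\in\{9/2,9/4,9/8\}$. The values $9/4$ and $9/8$ are primitive and violate $(*)$. If $\beta=9/2$, its term has $h\leqslant2/9$, while the others have $h\geqslant1/3$. This contradicts \eqref{twice} and proves the claim.

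So $1,2,3$ are shapes. Suppose that there is a fourth shape $\beta\geqslant4$. Each shape then carries one term, and we index the terms by their shapes. If $\beta\geqslant5$, then $h_\beta\leqslant1/5$ and $h_1,h_2,h_3\geqslant2/9$, contrary to \eqref{twice}. If $\beta=4$, then \eqref{coef} at $\xi=3$ and $\xi=9$ gives
\[
c_3\lambda_1(\rho_3)=3c_1=c_3\lambda_3(\rho_3).
\]
Thus $\cos(\pi\tau(\rho_3))=\cos(3\pi\tau(\rho_3))$. Both angles lie in $[0,\pi]$, so $\rho_3=0$. Now $h_1,h_2,h_3\geqslant1/3$ and $h_4\leqslant1/4$, again contrary to \eqref{twice}.

The shapes are therefore exactly $1,2,3$, and the only term of shape $1$ is $c_1G(z;1)$. Subtracting $c_1$ times \eqref{exc3} leaves a vanishing combination with at most two shapes. By Lemma \ref{lem-prim}, all its coefficients are zero.

Finally, suppose that $P\neq Q$ have at most two atoms each and $F_P=F_Q$. Then $P-Q$ gives a multiple of \eqref{exc2}, which has four terms. So $P$ and $Q$ have disjoint supports, and they are the normalized positive and negative parts of \eqref{exc2}.
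\end{proof}

\subsection{Failure on every open set}

The identity \eqref{exc} involves only the boundary values of $\rho$. Longer relations, however, occur everywhere. We obtain them by counting dimensions. The count exploits the overlaps between the sets of multiples of different integers, in the spirit of the example of \citet{DS}.

\begin{lemma}\label{lem-count}
Let $0\leqslant\tau_0<\tau_1\leqslant1/3$, let $A\subset\N$ be finite, and let $N$ be a common multiple of its elements. If
\begin{equation}\label{count}
(\tau_1-\tau_0)\sum_{a\in A}\frac1a>D(A)+\frac{4|A|}{N},
\end{equation}
then there is a relation \eqref{rel1} with at most $N+2$ terms, with all $\alpha_j\in A$ and all $\tau(\rho_j)\in[\tau_0,\tau_1]$.
\end{lemma}

\begin{proof}
For $a\in A$, let $J_a$ be the set of integers $j$ with $1-2ja/N\in[\tau_0,\tau_1]$. Then $|J_a|\geqslant(\tau_1-\tau_0)N/(2a)-1$. For $j\in J_a$, define $\rho_{a,j}$ by $\tau(\rho_{a,j})=1-2ja/N$. By \eqref{series},
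\[
\lambda_n(\rho_{a,j})=(-1)^n-2\cos(2\pi jan/N).
\]
Fix an element $j_a$ of each nonempty $J_a$. For $j\in J_a\setminus\{j_a\}$ and $0<z<1$,
\begin{equation}\label{diff}
G(z^a;\rho_{a,j})-G(z^a;\rho_{a,j_a})=\sum_{m\geqslant1}u_{a,j}(m)z^m,
\end{equation}
where
\[
u_{a,j}(m)=2\cdot\mathbf 1_{\{a\mid m\}}\left\{\cos\frac{2\pi j_am}{N}-\cos\frac{2\pi jm}{N}\right\}.
\]
As a function on $\Z$, each $u_{a,j}$ is even and $N$-periodic. It vanishes at $0$ and outside the set $E$ of multiples of elements of $A$. It is therefore determined by its values on $E\cap[1,N/2]$. The set $E$ is symmetric, contains $0$, and consists of $ND(A)$ residue classes modulo $N$. Hence
\[
d:=|E\cap[1,N/2]|\leqslant ND(A)/2\leqslant N/2.
\]
By \eqref{count}, the number of differences \eqref{diff} is at least
\[
\sum_{a\in A}\left\{\frac{(\tau_1-\tau_0)N}{2a}-2\right\}>\frac{ND(A)}2\geqslant d.
\]
Any $d+1$ of them are linearly dependent on $(0,1)$, and hence on $(0,\infty)$, since they are rational functions. Each difference contains a pair $(a,\rho_{a,j})$ that occurs in no other. The dependence is thus a relation, and it has at most $2(d+1)\leqslant N+2$ terms.
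\end{proof}

\begin{theorem}[Failure on open sets]\label{thm-open}
Let $\sigma>0$, and let $I_1\subset(0,\infty)$ and $I_2\subset[0,1]$ be intervals of positive length. There are distinct mixing measures on $\{\sigma\}\times I_1\times I_2$ with the same mixture.
\end{theorem}

\begin{proof}
Choose $[\alpha_0,q\alpha_0]\subset I_1$ with $1<q\leqslant2$, and $[\tau_0,\tau_1]\subset\tau(I_2)$ with $\tau_0<\tau_1$. Let $A=\N\cap(y,qy]$. As $y\to\infty$, we have $\sum_{a\in A}1/a\to\log q>0$, while $D(A)\to0$ by \eqref{erdos}. So \eqref{count} holds if we fix $y$ large and then take a sufficiently large common multiple $N$. Multiplying all shapes of the resulting relation by $\alpha_0/y$ moves them into $I_1$. The positive and negative parts of this relation give the two mixing measures.
\end{proof}

\begin{remark}\label{rem-fixed}
Neither interval can be reduced to a point. If all components share the same $\rho$, or the same $\alpha$, then distinct components with one scale have distinct values of $h$. By Lemma \ref{lem-scale} and \eqref{twice}, there are no relations, and all finite mixtures are identifiable.
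\end{remark}

\subsection{The largest identifiable order}

For $0\leqslant r\leqslant1$, let $K(r)$ be the supremum of the integers $k$ such that $P\mapsto F_P$ is injective on the mixing measures with at most $k$ atoms, all in $\{\theta\in\Theta:\rho\leqslant r\}$.

\begin{theorem}[Identifiable order]\label{thm-order}
We have $K(0)=\infty$, $K(1)=1$, and $2\leqslant K(r)<\infty$ for $0<r<1$. There is an absolute constant $C$ such that, for all sufficiently small $r>0$,
\begin{equation}\label{main}
\frac{\pi e^{-\gamma}}{\sqrt r}-\log\frac1r\ \leqslant\ \log\log K(r)\ \leqslant\ \frac{\pi e^{-\gamma}}{\sqrt r}+C.
\end{equation}
All of this remains true if the shapes are required to be integers.
\end{theorem}

\begin{proof}
Remark \ref{rem-fixed} gives $K(0)=\infty$. Theorems \ref{thm-id} and \ref{thm-two} give $K(1)=1$, and $K(r)\geqslant2$ for $r<1$. Now let $r>0$ and put $\tau=\tau(r)$, so that
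\begin{equation}\label{tau}
\frac1\tau=\frac{\pi}{\sqrt r}+O(\sqrt r).
\end{equation}

\emph{Upper bound.} For an integer $y\geqslant2$, let
\[
N={\rm lcm}(1,\ldots,y)=\prod_{p\leqslant y}p^{e_p},
\]
and let $A$ be the set of divisors of $N$. Since $p^{e_p+1}>y$, Chebyshev's estimate and \eqref{mertens} give
\[
\sum_{a\in A}\frac1a=\prod_{p\leqslant y}\frac{1-p^{-e_p-1}}{1-1/p}
\geqslant\frac1{V(y)}\Big(1-\sum_{p\leqslant y}\frac1y\Big)\geqslant e^\gamma\log y-C_1,
\]
with an absolute constant $C_1\geqslant0$. Choose
\[
y=\left\lceil\exp\left\{e^{-\gamma}\left(\frac1\tau+C_1+32\right)\right\}\right\rceil.
\]
Then $\tau\sum_{a\in A}1/a\geqslant1+32\tau$. On the other hand, $D(A)=1$, $|A|\leqslant2\sqrt N$ and $N\geqslant y$. As $\sqrt y\geqslant\exp\{e^{-\gamma}/(2\tau)\}>1/(4\tau)$, we have
\[
\frac{4|A|}N\leqslant\frac8{\sqrt y}<32\tau.
\]
Lemma \ref{lem-count} therefore applies with $[\tau_0,\tau_1]=[0,\tau]$. It yields two distinct mixing measures with at most $N+1$ atoms each, with $\rho\leqslant r$, and with the same mixture. Thus $K(r)\leqslant N<\infty$. Since $\log N=O(y)$,
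\[
\log\log N\leqslant\log y+O(1)=\frac{e^{-\gamma}}{\tau}+O(1).
\]
The upper bound in \eqref{main} follows from \eqref{tau}.

\emph{Lower bound.} By the definition of $K(r)$, there is a relation with at most $2K(r)+2$ terms, all with $\rho_j\leqslant r$. By Lemma \ref{lem-scale}, we may assume that it has one scale. Let $\beta$ be its least shape. The measure $\nu_\beta$ is nonzero, is supported in $[-\tau/2,\tau/2]$, and has at most $2(2K(r)+2)+1$ atoms. Lemma \ref{lem-prim} gives $4K(r)+5\geqslant\kappa(\tau)$. By Lemma \ref{lem-kappa},
\begin{equation}\label{explicit}
4K(r)+5\geqslant\left(\frac1{2V(y)}\right)^{\lfloor y(V(y)-\tau)\rfloor}
\qquad\text{whenever }y\geqslant2\text{ and }V(y)\geqslant\tau.
\end{equation}
For small $r$, define $y$ by $e^\gamma\log y=1/\tau-C_0-1$. By \eqref{mertens},
\[
\frac1\tau-2C_0-1\leqslant\frac1{V(y)}\leqslant\frac1\tau-1.
\]
Hence $\tau+\tau^2\leqslant V(y)\leqslant2\tau$ when $r$ is small, and \eqref{explicit} gives
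\[
\log(4K(r)+5)\geqslant\lfloor\tau^2y\rfloor\log\frac1{4\tau}.
\]
Taking logarithms again,
\[
\log\log K(r)\geqslant\frac{e^{-\gamma}}\tau-2\log\frac1\tau+\log\log\frac1\tau-O(1).
\]
We have $2\log(1/\tau)=\log(1/r)+O(1)$ and $\log\log(1/\tau)\to\infty$. Together with \eqref{tau}, this proves the lower bound in \eqref{main}.

Requiring integer shapes can only increase $K(r)$. The relation used for the upper bound has integer shapes, and so does \eqref{exc2} with $\alpha=1$. This proves the last assertion.
\end{proof}

\section{Applications}\label{sec-app}

\subsection{Weakly dependent components}

The bound \eqref{explicit} can be evaluated for a given $r$. By \citet[Theorem 7]{RS},
\[
\left|e^\gamma V(y)\log y-1\right|<\frac1{2\log^2y},\qquad y\geqslant285.
\]
This gives $0.0347<V(10^7)<0.0350$. Since $\tau(0.01)<0.0319$, we obtain $4K(0.01)+5\geqslant14^{28000}$. Thus, under the constraint $\rho\leqslant0.01$, all mixtures with at most $10^{32000}$ components are identifiable. Yet some finite mixtures satisfying this constraint are not, even within $\Theta_*$.

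\subsection{The unit-Gumbel model}

The symmetric unit-Gumbel law ${\rm UG}(b,\rho)$ of \citet[Remark 2.5]{VQZ} is ${\rm UF}(1,1/b,\rho)$. All relations constructed above have one scale, which may be taken to be $1$. Theorems \ref{thm-two} and \ref{thm-order} therefore hold for unit-Gumbel mixtures, with the same function $K$. In particular, the only ambiguous mixtures among those with two components are
\[
\tfrac14\,{\rm UG}(6b,1)+\tfrac34\,{\rm UG}(2b,0)=\tfrac12\,{\rm UG}(3b,1)+\tfrac12\,{\rm UG}(3b,0),\qquad b>0.
\]

\section{Conclusions}\label{sec-con}

The UF parameters are identifiable on all of $\Theta$, even against finite mixtures of arbitrary order. Ambiguity requires components with a common scale. It first appears with two components, in the form \eqref{exc}, and it persists on every open set of parameters. As the bound $r$ on the dependence decreases to zero, the number of components needed for it grows doubly exponentially in $1/\sqrt r$, with the exact constant $\pi e^{-\gamma}$.

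We have not determined $K(r)$ exactly for any $0<r<1$, nor whether the term $\log(1/r)$ in \eqref{main} can be replaced by a constant. The results concern exact equality of distributions. Rates of estimation near the ambiguous mixtures are a separate question.

\begin{thebibliography}{99}

\bibitem[Ahmad and Al-Hussaini(1982)]{AA}
Ahmad, K.~E. and Al-Hussaini, E.~K. (1982). Remarks on the non-identifiability of mixtures of distributions. \emph{Ann. Inst. Statist. Math.} 34, 543--544.

\bibitem[Conway and Jones(1976)]{CJ}
Conway, J.~H. and Jones, A.~J. (1976). Trigonometric diophantine equations (On vanishing sums of roots of unity). \emph{Acta Arith.} 30, 229--240.

\bibitem[Duffin and Schaeffer(1941)]{DS}
Duffin, R.~J. and Schaeffer, A.~C. (1941). Khintchine's problem in metric Diophantine approximation. \emph{Duke Math. J.} 8, 243--255.

\bibitem[Erd\H{o}s(1935)]{Erdos}
Erd\H{o}s, P. (1935). Note on sequences of integers no one of which is divisible by any other. \emph{J. London Math. Soc.} 10, 126--128.

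\bibitem[Lam and Leung(2000)]{LL}
Lam, T.~Y. and Leung, K.~H. (2000). On vanishing sums of roots of unity. \emph{J. Algebra} 224, 91--109.

\bibitem[Mann(1965)]{Mann}
Mann, H.~B. (1965). On linear relations between roots of unity. \emph{Mathematika} 12, 107--117.

\bibitem[Montgomery and Vaughan(2007)]{MV}
Montgomery, H.~L. and Vaughan, R.~C. (2007). \emph{Multiplicative Number Theory I: Classical Theory}. Cambridge University Press.

\bibitem[Nguyen and Gupta(2026)]{NG}
Nguyen, H.~D. and Gupta, M. (2026). On the identifiability of Dirichlet mixture models. arXiv:2603.21914.

\bibitem[Rosser and Schoenfeld(1962)]{RS}
Rosser, J.~B. and Schoenfeld, L. (1962). Approximate formulas for some functions of prime numbers. \emph{Illinois J. Math.} 6, 64--94.

\bibitem[Shi(2026)]{Shi}
Shi, Z. (2026). Finite and compactly supported mixtures of multivariate logistic laws. arXiv:2612.10568.

\bibitem[Shi et al.(2014)]{SZH}
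Shi, Z., Zheng, T. and Han, J. (2014). Identifiability of multivariate logistic mixture models. arXiv:1208.3546v2.

\bibitem[Tan and Zhang(2026)]{TZ}
Tan, H. and Zhang, Y. (2026). Sharp diameter bounds for nonnegative cyclotomic multiples. arXiv:2609.07646.

\bibitem[Teicher(1963)]{Teicher}
Teicher, H. (1963). Identifiability of finite mixtures. \emph{Ann. Math. Statist.} 34, 1265--1269.

\bibitem[Vila and Quintino(2025)]{VQ}
Vila, R. and Quintino, F. (2025). A novel unit-asymmetric distribution based on correlated Fr\'echet random variables. arXiv:2501.00970.

\bibitem[Vila et al.(2026)]{VQZ}
Vila, R., Quintino, F. and Z\"ornig, P. (2026). Ratio-based asymmetric unit distributions from transformed correlated Gumbel variables. arXiv:2612.29868.

\bibitem[Yakowitz and Spragins(1968)]{YS}
Yakowitz, S.~J. and Spragins, J.~D. (1968). On the identifiability of finite mixtures. \emph{Ann. Math. Statist.} 39, 209--214.

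\end{thebibliography}
\end{document}
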